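\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\LK}{\mathbf{LK}}
\newcommand{\PRA}{\mathbf{PRA}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\CC}{\mathbf{C}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\qf}{\mathrm{qf}}
\newcommand{\Eq}{\mathrm{Eq}}
\newcommand{\monus}{\mathbin{\dot{-}}}
\newcommand{\res}{{\upharpoonright}}
\newcommand{\ite}[3]{\text{if }#1\text{ then }#2\text{ else }#3}

\title{Eliminating the Equality Axioms from\\ Primitive Recursive Arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Proof schemata describe inductive proofs by means of the axioms $A\vdash A$, the rules of $\LK$, the unfolding of definitions and recursive proof calls. Primitive recursive arithmetic (PRA) also relies on equality and successor axioms. We show that these axioms can be eliminated, provided that auxiliary primitive recursive symbols may be used. An equation $t=u$ is provable in PRA if and only if $P(t)\vdash P(u)$ has a proof schema, where $P$ is uninterpreted. The schema can be chosen to consist of sequents $P(a)\vdash P(b)$ alone. The core of the proof is a new axiomatization of the equations of PRA: besides the defining equations and equational logic, one needs only case distinction and the rule that a function with $f(x+1)=f(x)$ is constant. It follows that PRA, $I\Sigma_k$ and Peano arithmetic, with all primitive recursive symbols and any uninterpreted symbols, are conservative over their equality-free calculi.
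\end{abstract}

\section{Introduction}

When an equation is proved by induction, the hypothesis is almost always used inside a larger term. Proof schemata, which represent inductive proofs for the purposes of cut-elimination and Herbrand extraction \cite{DLRW,LPW,LLM26}, have no inference for this. Their standard axioms are the sequents $A\vdash A$, and all they know about a function symbol is how to unfold its definition. The difficulty appears already in the simplest identities.

\begin{example}\label{ex.zero}
Define addition by $x+0=x$ and $x+sy=s(x+y)$, let $P$ be an uninterpreted predicate symbol, and consider
\[ P(0+n)\vdash P(n). \]
Each numerical instance evaluates to an axiom, and in arithmetic the sequent follows from $0+n=n$. In a recursion on $n$, however, the step case asks for $P(s(0+n))\vdash P(sn)$, on which the hypothesis has no bearing. Making this a lemma leads to $P(ss(0+n))\vdash P(ssn)$, and so on. If we write all these contexts at once as $P(\,\cdot+k)$, we have to pass from $sx+k$ to $x+sk$, which is a problem of the same kind. Indeed, the sequent has no proof schema with quantifier-free cuts over the symbols $0,s,+$ (Proposition~\ref{prop.plus}).
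\end{example}

Cerna and Loli\'c \cite{CL} add reflexivity and congruence axioms to proof schemata in order to prove the commutativity of addition, and they relate the extended formalism to arithmetic. Leitsch, Loli\'c and Mahler \cite{LLM} keep the standard axioms. They translate into proof schemata a calculus consisting of $\LK$, unfolding and quantifier-free induction. Their translation turns induction into recursion, but it has no clause for the equality axioms or for $sx\neq0$. It therefore leaves open whether proof schemata, as defined, reach primitive recursive arithmetic in the usual sense, or even Example~\ref{ex.zero}.

We show that they do. In all of the following results, proofs may use auxiliary primitive recursive symbols.
\begin{itemize}
\item The equations provable in $\PRA$ are exactly those which follow from the defining equations by equational logic and the rules
\[
\frac{t(0)=u(0)\qquad t(sx)=u(sx)}{t(x)=u(x)}\ \mathit{case}
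\qquad\quad
\frac{t(sx)=t(x)}{t(x)=t(0)}\ \mathit{const}
\]
(Theorem~\ref{thm.main}). They are also exactly the equations $t=u$ for which $P(t)\vdash P(u)$ has a proof schema (Corollary~\ref{cor.chain}).
\item Equality and its axioms can be removed from every proof of an equality-free sequent by quantifier-free, $\Sigma_k$ or full induction, without leaving the class of induction formulas (Theorem~\ref{thm.cons}). For quantifier-free induction, and sequents with neither strong quantifiers nor uninterpreted function symbols, this yields a proof schema with quantifier-free cuts (Theorem~\ref{thm.sim}).
\item An arithmetical sequent without strong quantifiers is provable in $\PRA$ if and only if it has a proof schema from three fixed hypotheses, which say which numbers are equal. Atomic cuts always suffice (Theorem~\ref{thm.atomic}).
\end{itemize}

The closest earlier result is due to Goodstein \cite{Goodstein}. His equation calculus rests on the uniqueness of functions defined by recursion. He reduced this rule to $\mathit{const}$ by taking $x+(y\monus x)=y+(x\monus y)$ and $sx\monus sy=x\monus y$ as axioms. A proof schema can distinguish cases, but it cannot assume these two identities, and deriving them is the whole difficulty. Heath \cite{Heath} examined the omission of the replacement rule from Goodstein's calculus. Friedman \cite{Friedman} proved that the identities provable without induction form a decidable set, and gave versions of $\PRA$ with induction restricted to identities. Allali \cite{Allali} obtains Leibniz's scheme for the language of Heyting arithmetic from full induction and rewrite rules for an equality predicate. Finally, $\mathit{case}$ and $\mathit{const}$ are equational forms of the coproduct and coequalizer conditions by which Freyd \cite{Freyd} characterized the natural numbers in a topos.

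\section{Language and Arithmetical Calculi}

\emph{Numeric terms} are built from variables, $0$, $s$ and primitive recursive function symbols. For any terms $h(\vec x)$ and $g(\vec x,y,z)$ over previously introduced symbols there is a symbol $f$ with the defining equations
\[ f(\vec x,0)=h(\vec x),\qquad f(\vec x,sy)=g(\vec x,y,f(\vec x,y)). \]
We write $\E$ for the set of all defining equations. When introducing a symbol we often suppress the arguments $\vec x$. Besides addition we fix the predecessor, truncated subtraction and a conditional:
\[
\begin{array}{lll}
p0=0, & x\monus0=x, & D(u,v,0)=u,\\
p(sy)=y,\qquad & x\monus sy=p(x\monus y),\qquad & D(u,v,sy)=v.
\end{array}
\]
We abbreviate $(x\monus y)+(y\monus x)$ by $\varepsilon(x,y)$. The language may contain further predicate and function symbols, called \emph{uninterpreted}. The symbol $=$ is not counted among them.

\begin{definition}[induction calculi]
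The calculus $\LK_\E$ is $\LK$, with axioms $A\vdash A$ for atoms $A$, together with the \emph{$\E$-rule}. This rule replaces a term in a sequent according to an instance of a defining equation, read in either direction.

Let $\Phi$ be the class $\qf$ of quantifier-free formulas, one of the prenex classes $\Sigma_k\supseteq\qf$, or the class of all formulas. The calculus $\I(\Phi)$ has no equality symbol. It extends $\LK_\E$ by
\[ \frac{\Gamma\vdash\Delta,F(0)\qquad\Gamma,F(y)\vdash\Delta,F(sy)}{\Gamma\vdash\Delta,F(t)}\ \mathit{ind} \]
for $F\in\Phi$, any term $t$ and an eigenvariable $y$. The calculus $\I^=(\Phi)$ has in addition the symbol $=$, which may occur in induction formulas, and the axioms
\[ \vdash t=t,\qquad t=u,\,A(t)\vdash A(u)\quad(A\text{ atomic}),\qquad st=0\vdash. \]
\end{definition}

By $\PRA$ we mean $\I^=(\qf)$ without uninterpreted symbols. This is the usual first-order theory. The other classes $\Phi$ give $I\Sigma_k$ and Peano arithmetic with all primitive recursive symbols. The calculus translated in \cite{LLM} is $\I(\qf)$ with restrictions on the induction variables.

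A sequent is \emph{weak} if it contains no uninterpreted function symbols and only weak quantifiers, that is, universal ones of negative and existential ones of positive polarity. We need two standard facts.
\begin{itemize}
\item[(F1)] $\PRA$ is axiomatized over predicate logic by its quantifier-free theorems, since bounded search provides witnesses for its induction axioms.
\item[(F2)] Let $\LK$ be extended by a set of atomic initial sequents closed under substitution, and possibly by $\mathit{ind}$ for quantifier-free formulas. By free-cut elimination \cite[Section 2.4]{Buss}, every provable sequent has a proof whose cuts are quantifier-free, and atomic if $\mathit{ind}$ is absent. If the end-sequent is weak, this proof contains neither $\forall_r$ nor $\exists_l$.
\end{itemize}

\section{Chain Schemata}

We use the proof schemata of \cite{LLM}. Some variables are designated as \emph{parameters}. They stand for numerals and never serve as eigenvariables of quantifier inferences. A \emph{parameter replacement} substitutes for parameters numeric terms all of whose variables are parameters. Whenever we ask for a proof schema of a weak sequent, its free variables are read as parameters.

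\begin{definition}[proof schema]
A proof schema consists of a finite ordered set of proof symbols. Each symbol $\delta$ has a sequent $S_\delta(\vec n,m)$, with passive parameters $\vec n$ and an active parameter $m$, and two $\LK_\E$-derivations: a \emph{base case} ending in $S_\delta(\vec n,0)$ and a \emph{step case} ending in $S_\delta(\vec n,sm)$. Every leaf is
\begin{itemize}
\item an axiom $A\vdash A$,
\item a \emph{call} $S_{\delta'}\Psi$, where $\delta'<\delta$ and $\Psi$ is a parameter replacement, or
\item in the step case only, the \emph{self-call} $S_\delta(\vec n,m)$.
\end{itemize}
The end-sequent of the schema is the sequent of its greatest symbol.
\end{definition}

The sequents which have a proof schema are closed under the rules of $\LK_\E$ and under parameter replacements. To see this, add a new greatest symbol with a dummy active parameter. This introduces no additional cuts. Parameters which disappear from a sequent can be replaced by $0$.

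\begin{definition}[chain schema]
A chain schema is a proof schema whose sequents all have the form $R(\vec a)\vdash R(\vec b)$, for one predicate symbol $R$, and whose only inferences are cut and the $\E$-rule.
\end{definition}

\begin{definition}[cases and constancy]
The calculus $\CC$ derives equations between numeric terms from $\E$ by reflexivity, symmetry, transitivity, substitution, congruence, $\mathit{case}$ and $\mathit{const}$. The terms in the last two rules may contain other variables besides $x$.
\end{definition}

The calculus $\CC$ applies congruence only to equations which are already proved, never to a hypothesis. For this reason it can be simulated without equality.

\begin{lemma}\label{lem.chain}
Let $t=u$ be derivable in $\CC$, and let $A(z)$ be an atom with an uninterpreted predicate symbol. Then every substitution instance of $A(t)\vdash A(u)$ is provable in $\I(\qf)$. If the terms of $A$ are numeric, then $A(t)\vdash A(u)$ has a chain schema.
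\end{lemma}

\begin{proof}
We treat $A(t)\vdash A(u)$ and $A(u)\vdash A(t)$ together, for all $A$, by induction on the derivation. Both kinds of provability are closed under the relevant substitutions, so we may assume that $A$ shares no variable with the derivation.

A defining equation requires one $\E$-inference. Reflexivity is an axiom, symmetry exchanges the two sequents, and transitivity is a cut. Substitution is covered by the closure just mentioned. For a congruence step from $t=u$ to $c(t)=c(u)$, apply the induction hypothesis to the atom $A(c(z))$.

For $\mathit{case}$, introduce a proof symbol with active parameter $x$ whose base and step cases are calls to the schemata for the two premises. For $\mathit{const}$, the base case is the axiom $A(t(0))\vdash A(t(0))$, and the step case is
\[ \frac{A(t(sx))\vdash A(t(x))\qquad A(t(x))\vdash A(t(0))}{A(t(sx))\vdash A(t(0))}\ \mathit{cut}, \]
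with a call on the left and the self-call on the right. The converse sequent is symmetric. In $\I(\qf)$, each of these recursions becomes an induction on the implication between the two atoms.
\end{proof}

Before proving that $\CC$ is complete, we justify the last claim of Example~\ref{ex.zero}.

\begin{proposition}\label{prop.plus}
The sequent $P(0+n)\vdash P(n)$ has no proof schema with quantifier-free cuts whose only function symbols are $0,s,+$.
\end{proposition}

\begin{proof}
After unused proof symbols are deleted, such a schema is quantifier-free. Call a formula \emph{trivial} if it becomes a tautology when its terms are normalized by $x+0\to x$ and $x+sy\to s(x+y)$. Substitution preserves triviality. We show, by induction along the proof symbols, that the formula $F(m)$ expressing $S_\delta$ is trivial. This suffices, since $P(0+n)\to P(n)$ is not.

The two derivations of $\delta$ show that $F(0)$ and $F(m)\to F(sm)$ are trivial. Hence so is $F(m)\to F(s^km)$ for every $k$. Assume that $F$ is normalized, and let $A_1(m),\dots,A_r(m)$ be its distinct atoms containing $m$. Let $B_i$ be the normal form of $A_i(s^km)$. Normalization preserves the occurrences of variables and the number of symbols $s$. So each $B_i$ contains $m$ and, for large $k$, does not occur in $F(m)$.

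The $B_i$ are also distinct. A normal term is $s^a0$ or $s^aw$, where $w$ is a variable or a sum $t+w'$ with $t$ normal and $w'$ of the same kind as $w$. Substituting $s^km$ and normalizing keeps this structure, and adds $k$ to $a$ precisely where the rightmost leaf of $w$ is $m$. This operation is injective.

Now take a valuation $v$ of the normal atoms. Change it by giving $A_i(m)$ the $v$-value of the normalized $A_i(0)$, and $B_i$ the $v$-value of $A_i(m)$. The new valuation satisfies $F(m)$, because $F(0)$ is trivial. Therefore it satisfies $F(s^km)$, which means that $v$ satisfies $F(m)$.
\end{proof}

\section{Axiomatization of PRA Through Cases and Constancy}

All terms in this section are numeric.

\begin{theorem}\label{thm.main}
An equation is derivable in $\CC$ if and only if it is provable in $\PRA$.
\end{theorem}

The rules $\mathit{case}$ and $\mathit{const}$ are special cases of induction, which gives one direction. For the other we argue in models of $\CC$. We first obtain induction for conditions of the form $t=0$. From this we construct a quotient of the model which satisfies $\PRA$. The main step is then to show that the quotient map is injective.

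\subsection{Split Models and Tests}

\begin{definition}[split model]
A \emph{model} is an algebra satisfying all equations derivable in $\CC$. It is \emph{split} if every element is $0$ or a successor, and $0$ is not a successor. A formula is \emph{valid} if it holds in all split models under all assignments.
\end{definition}

The next proof is the usual argument with decomposition operators. For these, and for the theorems of Birkhoff which we use, see \cite{MMT}.

\begin{lemma}\label{lem.split}
Every valid equation is derivable in $\CC$.
\end{lemma}

\begin{proof}
Equational logic is complete, and every algebra is a subdirect product of subdirectly irreducible quotients. So an underivable equation fails in a subdirectly irreducible model $M$ with at least two elements. We show that $M$ is split. If $0=sa$, then $u=D(u,v,0)=D(u,v,sa)=v$ for all $u,v$, which is impossible.

Fix $e\in M$ and write $u*v$ for $D(u,v,e)$. The rule $\mathit{case}$, applied to the variable standing for $e$, gives
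\begin{gather*}
u*u=u,\qquad (u*v)*w=u*w=u*(v*w),\qquad e=0*s(pe),\\
f(u_1,\dots,u_r)*f(v_1,\dots,v_r)=f(u_1*v_1,\dots,u_r*v_r)
\end{gather*}
for every function symbol $f$. Let $u\,\theta_0\,v$ mean that $u*w=v*w$ for all $w$, and let $u\,\theta_1\,v$ mean that $w*u=w*v$ for all $w$. These are equivalence relations. By the first line, $u\,\theta_0\,v$ is equivalent to $u*v=v$, and $u\,\theta_1\,v$ is equivalent to $u*v=u$. Hence their intersection is the identity, and by the second line both are congruences.

As $M$ is subdirectly irreducible, one of them is the identity. Since $(u*v)\,\theta_0\,u$ and $(u*v)\,\theta_1\,v$, the operation $*$ is a projection. Thus $e=0$ or $e=s(pe)$.
\end{proof}

Consequently $\mathit{const}$ leads from valid equations to valid equations. It remains a rule: its premise must be verified in all split models and for all assignments.

A \emph{test} is a Boolean combination of formulas $t=0$. In split models, $t\neq0$ is equivalent to $D(s0,0,t)=0$, and $t=0\land u=0$ is equivalent to $D(u,s0,t)=0$. So each test $b$ is equivalent to an equation $\chi_b=0$, and ``$\ite{b}{u}{v}$'' denotes the term $D(u,v,\chi_b)$. By a recursion for $\chi_B$ we can also introduce a test $B$ such that $B(0)$ is true and $B(sx)\leftrightarrow B(x)\land b(x)$.

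The first half of the following proof adapts Goodstein's derivation of induction \cite{Goodstein}.

\begin{lemma}\label{lem.ind}
Let $M$ be a split model and $b(x)$ a test whose other variables are assigned elements of $M$. If $b(0)$ holds and $b(a)\to b(sa)$ holds for all $a\in M$, then $b(a)$ holds for all $a\in M$.
\end{lemma}

\begin{proof}
First let $c$ be a test for which $c(0)$ and $c(x)\to c(sx)$ are valid. Define
\[ g(0)=0,\qquad g(sx)=\ite{g(x)=0\land c(sx)}{0}{s0}. \]
In a split model, $g(x)$ is $0$ or $s0$, and $g(x)=0$ implies $c(x)$. It follows that $g(sx)=g(x)$ is valid. By $\mathit{const}$, $g(x)=0$ is valid, and so is $c(x)$.

Now define $w(0)=0$ and $w(sx)=\ite{b(x)}{x}{w(x)}$. Let $c(x)$ be
\[ b(0)\land\neg b(x)\ \to\ b(w(x))\land\neg b(s\,w(x)). \]
Then $c(0)$ is valid. So is $c(x)\to c(sx)$, by distinguishing whether $b(x)$ holds. Hence $c(x)$ is valid, which implies the claim.
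\end{proof}

From now on, induction inside a model always means Lemma~\ref{lem.ind}.

\subsection{Values}

Let $x\simeq y$ be the test $x\monus y=0\land y\monus x=0$. It is symmetric, and $x\simeq0$ holds if and only if $x=0$. Even its reflexivity requires an argument.

\begin{lemma}\label{lem.shift}
The formulas $x\monus x=0$ and $sx\monus sy=0\leftrightarrow x\monus y=0$ are valid.
\end{lemma}

\begin{proof}
Introduce tests $H$, $G$, $J$, $W$ such that $H(u,0)$, $G(0,v)$, $W(0)$ are true and
\begin{align*}
H(u,sv)&\leftrightarrow H(u,v)\land(su\simeq sv\to u\simeq v),\\
G(su,v)&\leftrightarrow G(u,v)\land H(u,v),\\
J(u,v)&\leftrightarrow u\simeq v\land G(u,v),\\
W(sx)&\leftrightarrow W(x)\land J(x,x).
\end{align*}
We work in a split model. Induction on $u$ gives $G(u,sv)\to G(u,v)$.

We claim that $J(u,v)$ implies $J(pu,pv)$. If one of $u,v$ is $0$, both are, and there is nothing to show. Otherwise let $u=su'$ and $v=sv'$. From $G(su',sv')$ we get $G(u',sv')$, hence $G(u',v')$. We also get $H(u',sv')$, which together with $u\simeq v$ gives $u'\simeq v'$.

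Call $x$ \emph{good} if $J(x,x)$ holds. For good $x$, the claim and induction on $y$ give $J(sx\monus sy,\ x\monus y)$ for all $y$; the base case uses $sx\monus s0=x$. In particular,
\begin{equation}\label{eq.good}
sx\monus sy=0\leftrightarrow x\monus y=0\qquad\text{for all good $x$ and all $y$.}
\end{equation}
It remains to show that every element is good.

By (\ref{eq.good}), $su\simeq sv\to u\simeq v$ holds when $u$ and $v$ are good. So for good $u$, induction on $v$ gives $W(v)\to H(u,v)$. For $v$ satisfying $W(v)$, induction on $u$ then gives $W(u)\to G(u,v)$. Thus $W(x)$ implies $G(x,x)$. It also implies $x\simeq x$. This is clear for $x=0$. If $x=sz$, then $z$ is good, so $z\monus z=0$ and (\ref{eq.good}) applies.

Hence $W(x)$ implies that $x$ is good, and therefore $W(sx)$. By induction $W$ holds everywhere, and all elements are good.
\end{proof}

\begin{lemma}\label{lem.quot}
In a split model $M$, the relation $\simeq$ is a congruence and $M/{\simeq}$ is a model of $\PRA$. A test holds of elements of $M$ if and only if it holds of their classes.
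\end{lemma}

\begin{proof}
We use the following form of descent. Suppose that a test $d(x_1,\dots,x_r)$ always implies $x_1\neq0$ and $d(px_1,\dots,px_r)$. Then $d$ holds nowhere. For if $d(\vec a)$ held, induction would give $d(a_1\monus y,\dots,a_r\monus y)$ for all $y$, and $y=a_1$ would contradict $a_1\monus a_1=0$.

By Lemma~\ref{lem.shift}, $\simeq$ is reflexive and $sx\simeq sy\leftrightarrow x\simeq y$. For transitivity, apply descent to
\[ x\simeq y\land y\simeq z\land x\not\simeq z. \]
If one element of such a triple were $0$, all three would be, which is impossible. So all are successors, and their predecessors satisfy the same test.

We show that $\simeq$ is compatible with each symbol $f$, following the order of the definitions. Assume compatibility with the terms $h$ and $g$ defining $f$. Fix $\vec x\simeq\vec x\,'$ and apply descent to the test
\[ y\simeq y'\land f(\vec x,y)\not\simeq f(\vec x\,',y') \]
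in the variables $y,y'$. Compatibility with $h$ excludes $y=y'=0$, so both are successors. Compatibility with $g$ shows that the test passes to their predecessors.

The class of $0$ is $\{0\}$. This gives the statement about tests, and shows that the quotient satisfies $sx\neq0$. It also satisfies $\E$. A quantifier-free formula about the quotient becomes a test on $M$ when $=$ is replaced by $\simeq$. So Lemma~\ref{lem.ind} gives quantifier-free induction in the quotient.
\end{proof}

We call the class of an element its \emph{value}. We write $x\le y$ for the test $x\monus y=0$, and $x<y$ for $sx\le y$. All of $\PRA$ is now available for reasoning about values and tests. Equations between elements must still be derived separately.

\subsection{Truncation}

\begin{lemma}\label{lem.interval}
Let $b(i)$ be a test and $t(i)$ a term such that
\begin{equation}\label{eq.guard}
b(i)\to t(si)=t(i)
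\end{equation}
is valid. Then the following hold in every split model, under every assignment.
\begin{enumerate}
\item[(a)] If $b(i)$ holds for all $i<a$, then $t(a)=t(0)$.
\item[(b)] If $d\le a$, and $b(i)$ holds whenever $a\monus d\le i<a$, then $t(a)=t(a\monus d)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $B(0)$ be true and $B(si)\leftrightarrow B(i)\land b(i)$. Define
\[ r(0)=0,\qquad r(si)=\ite{B(si)}{si}{r(i)}. \]
Since every element is $0$ or a successor, $B(i)$ implies $r(i)=i$. If $B(si)$ holds, then $t(r(si))=t(si)=t(i)=t(r(i))$. If it fails, then $r(si)=r(i)$. So $t(r(si))=t(r(i))$ is valid, and by $\mathit{const}$ so is $t(r(i))=t(0)$. Under the assumption of (a), induction gives $i\le a\to B(i)$. Hence $r(a)=a$.

(b) For new variables $x,j$, the implication
\[ x\monus j\neq0\land b(x\monus sj)\ \to\ t(x\monus sj)=t(x\monus j) \]
is valid, because its antecedent gives $x\monus j=s(x\monus sj)$. For $x=a$ the antecedent holds for all $j<d$. Apply (a) in the variable $j$.
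\end{proof}

\begin{definition}[truncation]
The term $x\res k$ is defined by recursion on $x$:
\[ 0\res k=0,\qquad (sx)\res k=\ite{x<k}{sx}{x\res k}. \]
\end{definition}

The value of $x\res k$ is the minimum of the values of $x$ and $k$. The point of the definition is that the result is taken from among $x$ and its predecessors, while $k$ is only tested.

\begin{lemma}\label{lem.trunc}
The following hold in every split model.
\begin{enumerate}
\item[(T1)] If $x\le k$, then $x\res k=x$. If $k\le x$, then $(sx)\res k=x\res k$.
\item[(T2)] If $k\simeq k'$, then $x\res k=x\res k'$.
\item[(T3)] If (\ref{eq.guard}) is valid and $b(i)$ holds whenever $k\le i<x$, then $t(x)=t(x\res k)$.
\item[(T4)] If $k\le l$, then $(x\res l)\res k=x\res k$.
\item[(T5)] If $k\le x$, then $(x+y)\res k=x\res k$.
\item[(T6)] If $k<x$, then $x\res(sk)=s(x\res k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(T1) follows from the definition, as $x$ is $0$ or a successor. For $x\le k$ it implies (T2) and (T3).

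Now let $k\le x$, put $d=x\monus k$, and let $k'\simeq k$. Then $x\monus d\simeq k'$. By (T1), Lemma~\ref{lem.interval}(b) applies to the term $i\res k'$ and the test $k'\le i$. It gives
\[ x\res k'=(x\monus d)\res k'=x\monus d. \]
The right side does not depend on $k'$, which proves (T2). Since $x\res k=x\monus d$, (T3) is Lemma~\ref{lem.interval}(b).

For (T4), apply (T3) to the term $i\res k$ and the test $k\le i$, truncating at $l$. For (T5), apply Lemma~\ref{lem.interval}(a) to the term $(x+i)\res k$ and the test $k\le x$. Its premise follows from (T1), since $k\le x+i$.

In (T6), the element $x\res(sk)$ has the value of $sk$, so it equals $sz$ for some $z\simeq k$. By (T4) and (T1), $x\res k=(sz)\res k=z\res k=z$.
\end{proof}

\subsection{Elements of Equal Value Are Equal}

Fix an element $n$ of a split model, and consider the term
\[ Q_d(y)=\bigl(y\res(n\monus d)\bigr)+(n\res d). \]
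For $y\simeq n$ and $d\le n$, it removes the last $d$ successors from $y$ and restores them by an addition. If $y\simeq n$, then $Q_d(y)\simeq n$ for every $d$. By (T2), the element $Q_d(y)$ depends on $d$ only through its value.

\begin{lemma}\label{lem.Q}
Let $y\simeq n$. Then $Q_0(y)=y$ and $Q_n(y)=0+n$. If $e\le sd$, then $Q_d(Q_e(y))=Q_d(y)$.
\end{lemma}

\begin{proof}
The first two equations follow from (T1) and the fact that only $0$ has value $0$. For the third, put $y'=Q_e(y)$, $k=n\monus e$ and $l=n\monus d$. It suffices to show $y'\res l=y\res l$.

By (T5) and (T1), $y'\res k=y\res k$. If $l\le k$, the claim follows from (T4). Otherwise $e\le sd$ gives $l\simeq sk$ and $k<n$. Then (T2) and (T6) yield
\[ y'\res l=s(y'\res k)=s(y\res k)=y\res l.\qedhere \]
\end{proof}

Suppose that $Q_d$ fixes all $y\simeq n$. Then so does $Q_{sd}$, because
\[ Q_{sd}(y)=Q_d(Q_{sd}(y))=Q_d(y)=y. \]
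An induction on $d$ would now give $y=0+n$. Its hypothesis, however, is a universally quantified equation, and we have induction only for tests. We therefore unroll the argument into one chain of equations, to which $\mathit{const}$ can be applied.

\begin{example}
For $n=2$ the unrolled argument is
\[ x=Q_0x=Q_0Q_1x=Q_1x=Q_1Q_2x=Q_0Q_1Q_2x=Q_0Q_2x=Q_2x. \]
Read the subscripts in each expression as the positions of the ones in a binary number. This gives $0,1,3,2,6,7,5,4$, the reflected Gray code, which is also the classical solution of the Chinese rings puzzle \cite[Section 7.2.1.1]{Knuth}.
\end{example}

In general, we generate all these elements by a single primitive recursion, in the order of a binary counter, and then visit them in the order of the Gray code.

\begin{lemma}\label{lem.gray}
The formula $x\simeq n\to x=n$ is valid.
\end{lemma}

\begin{proof}
Choose primitive recursive symbols for exponentiation, for the exponent $\nu(j)$ of $2$ in $j>0$, and for the Gray code $\gamma(i)=i\oplus\lfloor i/2\rfloor$. Here $\oplus$ is bitwise exclusive or. The elementary facts about these functions used below are provable in $\PRA$, so they hold for values by Lemma~\ref{lem.quot}. Define a symbol $Y$, with further arguments $x,n$, by
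\[ Y(0)=x,\qquad Y(si)=Q_{\nu(si)}(Y(i)). \]
Let $N$ be the term $2^{n+1}$, and write $y_i$ for the term $Y(N\res i)$.

We argue in an arbitrary split model, assuming only $x\simeq n$. Everything we derive is thus a valid implication with this test as an additional antecedent, and can serve as a premise (\ref{eq.guard}).

By induction, $Y(i)\simeq n$ for all $i$. By (T2), $y_i$ depends on $i$ only through its value, so we may calculate with subscripts as with numbers. Using (T6) we obtain
\begin{equation}\label{eq.counter}
y_0=x,\qquad y_{i+1}=Q_{\nu(i+1)}(y_i)\quad\text{for }i<N.
\end{equation}

\emph{Step 1. If $k\le l\le N$, and $\nu(j)\le d+1$ whenever $k<j\le l$, then $Q_d(y_l)=Q_d(y_k)$.} By Lemma~\ref{lem.Q}, the implication
\[ x\simeq n\land\nu(si)\le sd\ \to\ Q_d(Y(si))=Q_d(Y(i)) \]
is valid. Apply (T3) at the element $N\res l$, and use $(N\res l)\res k=N\res k$.

\emph{Step 2.} Call two numbers \emph{neighbours} if, in some order, they have one of the forms
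\[ 2a,\quad 2a+1\qquad\text{or}\qquad a2^{d+2}+2^d,\quad a2^{d+2}+2^{d+1}+2^d. \]
We claim that $y_i=y_j$ for neighbours $i<j<N$. For the first form, $\nu(j)=0$, so $y_j=Q_0(y_i)=y_i$. For the second form, $\nu(i)=\nu(j)=d$, and none of $i,\dots,j-1$ is a multiple of $2^{d+2}$. Hence (\ref{eq.counter}) and Step~1 give
\[ y_j=Q_d(y_{j-1})=Q_d(y_{i-1})=y_i. \]

\emph{Step 3.} The numbers $\gamma(i)$ and $\gamma(i+1)$ are neighbours. Indeed, let $e=\nu(i+1)$. Then $i\oplus(i+1)=2^{e+1}-1$, so $\gamma(i)$ and $\gamma(i+1)$ differ exactly in position $e$. If $e=0$, they have the first form. If $e>0$, the lowest one of $\gamma(i+1)$ is in position $e-1$, and they have the second form with $d=e-1$. Moreover, $i<N$ implies $\gamma(i)<N$. By Step~2,
\[ x\simeq n\land si<N\ \to\ y_{\gamma(si)}=y_{\gamma(i)} \]
is valid. Lemma~\ref{lem.interval}(a) gives $y_{\gamma(N-1)}=y_{\gamma(0)}$. Since $\gamma(0)=0$ and $\gamma(N-1)=2^n$, we conclude from (\ref{eq.counter}) and Lemma~\ref{lem.Q} that
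\[ x=y_0=y_{2^n}=Q_n(y_{2^n-1})=0+n. \]
This holds for every $x\simeq n$, in particular for $n$ itself. Therefore $x=n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.main}]
By Lemmas~\ref{lem.quot} and~\ref{lem.gray}, every split model is a model of $\PRA$. An equation provable in $\PRA$ is therefore valid, and by Lemma~\ref{lem.split} it is derivable in $\CC$. The converse was noted above.
\end{proof}

\section{Simulation of Equality Through Proof Schemata}

Theorem~\ref{thm.main} and Lemma~\ref{lem.chain} allow us to use every \emph{proved} equation of $\PRA$ inside an arbitrary atom. To eliminate equality we must also represent \emph{assumed} equations. Any predicate which takes both truth values can serve for this.

\begin{theorem}\label{thm.cons}
Let $\Phi$ be $\qf$, $\Sigma_k$ or the class of all formulas. Let $S$ be a sequent without $=$, possibly containing arbitrary quantifiers and uninterpreted symbols. If $S$ is provable in $\I^=(\Phi)$, then it is provable in $\I(\Phi)$.
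\end{theorem}

\begin{proof}
Let $\pi$ be a proof of $S\colon\Gamma\vdash\Delta$ in $\I^=(\Phi)$. Consider a predicate symbol $R$ of arity $r\ge1$ in $S$, and take new variables $\vec a,\vec b$. Let $\Theta$ be the list $R(\vec a),\neg R(\vec b)$, and let $Z(e)$ be the atom
\[ R\bigl(D(a_1,b_1,e),\dots,D(a_r,b_r,e)\bigr). \]
The $\E$-rule gives the sequents $\Theta\vdash Z(0)$ and $\Theta,Z(se)\vdash$.

Let $F^*$ result from $F$ by replacing each equation $t=u$ by $Z(\varepsilon(t,u))$. Apply this translation to $\pi$ and add $\Theta$ to all antecedents. The translation maps atoms to atoms and commutes with substitutions for the variables of $\pi$. So all inferences remain derivable, and induction formulas remain in $\Phi$.

It remains to derive the translated axioms. The equations
\[ \varepsilon(x,x)=0,\qquad\varepsilon(sx,0)=sx,\qquad x=D(y,x,\varepsilon(x,y)) \]
are provable in $\PRA$. By Theorem~\ref{thm.main} and Lemma~\ref{lem.chain}, they can be used in any atom in $\I(\qf)$. The first two give $\Theta\vdash(t=t)^*$ and $\Theta,(st=0)^*\vdash$. The third gives
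\[ A^*(t)\vdash A^*\bigl(D(u,t,\varepsilon(t,u))\bigr). \]
For a new variable $e$, consider the quantifier-free formula
\[ Z(e)\land A^*(D(u,t,e))\to A^*(u). \]
Its instance for $0$ follows by unfolding $D$. Its instance for $se$ follows from $\Theta$, which refutes $Z(se)$. So $\mathit{ind}$ derives its instance for $\varepsilon(t,u)$ from $\Theta$. Altogether we obtain $\Theta,(t=u)^*,A^*(t)\vdash A^*(u)$.

Thus $\I(\Phi)$ proves $\Theta,\Gamma\vdash\Delta$. Hence it proves $\Gamma\vdash\Delta,K_R$, where $K_R$ is the sentence $\forall\vec x\,\forall\vec y\,(R(\vec x)\to R(\vec y))$ saying that $R$ is constant.

Let $K$ list the sentences $K_R$ for all such $R$. In a structure satisfying $K$, the truth of $S$ depends only on the constant truth values of its predicates, since $S$ does not contain $=$. These truth values can also be realized over the standard natural numbers, where $S$ is true by the soundness of $\pi$. So $K,\Gamma\vdash\Delta$ is true in every structure and has an $\LK$-proof. Cuts on the $K_R$ give $S$.
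\end{proof}

\begin{theorem}\label{thm.sim}
Every weak sequent without $=$ which is provable in $\I^=(\qf)$ has a proof schema with quantifier-free cuts.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm.cons}, the sequent is provable in $\I(\qf)$. Terms headed by uninterpreted function symbols can be replaced by $0$ throughout the proof. The $\E$-rule is interderivable with the atomic initial sequents $A(t)\vdash A(t')$, where $t=t'$ or $t'=t$ is an instance of $\E$. So (F2) gives a proof with quantifier-free cuts and without $\forall_r$ or $\exists_l$. We declare all its free variables to be parameters.

We now use the translation of \cite[Lemma 2]{LLM}, proceeding by induction on the proof. Only $\mathit{ind}$ needs attention. Introduce a proof symbol for $\Gamma\vdash\Delta,F(y)$ with active parameter $y$. Its base case calls the schema for the left premise. Its step case cuts the self-call against a call to the schema for the right premise, and then contracts. The cut formula $F(y)$ is quantifier-free. The conclusion of $\mathit{ind}$ follows by the parameter replacement $y\leftarrow t$.
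\end{proof}

For the language of arithmetic itself we obtain an exact correspondence and a stronger normal form. Let $\doteq$ be an uninterpreted binary predicate symbol, and let $\Eq$ consist of
\[ \forall x\ x\doteq x,\qquad\forall x\forall y\ \neg(x+sy\doteq x),\qquad\forall x\forall y\ \neg(x\doteq x+sy). \]
These sentences say which numbers are equal. They include no congruence axiom. For a sequent $S$ of $\PRA$, let $S^{\doteq}$ result from writing $\doteq$ for $=$ and adding $\Eq$ to the antecedent.

\begin{theorem}\label{thm.atomic}
For a weak sequent $S$ in the language of $\PRA$, the following are equivalent:
\begin{enumerate}
\item[(a)] $S$ is provable in $\PRA$;
\item[(b)] $S^{\doteq}$ has a proof schema with atomic cuts;
\item[(c)] $S^{\doteq}$ has a proof schema with arbitrary cuts in the language of $\doteq$ and numeric terms.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) implies (b). By (F1) and (F2), $S$ has an $\LK$-proof with atomic cuts, without $\forall_r$ or $\exists_l$, from atomic initial sequents provable in $\PRA$. It therefore suffices to treat the case where $S$ is
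\[ t_1=u_1,\dots,t_k=u_k\vdash t_{k+1}=u_{k+1},\dots,t_l=u_l. \]
Let $\tau=(t_1,u_1,\dots,t_l,u_l)$. Call a tuple of $2l$ terms \emph{solved} if $S^{\doteq}$, with this tuple in place of $\tau$, has a proof schema with atomic cuts. There are two closure properties.
\begin{itemize}
\item A tuple which is provably equal in $\PRA$ to a solved tuple is solved. This follows from Theorem~\ref{thm.main} and Lemma~\ref{lem.chain} by atomic cuts.
\item If $\alpha$ and $\beta$ are solved, so is the componentwise conditional $D(\alpha,\beta,e)$, for every term $e$. Introduce a proof symbol for $D(\alpha,\beta,m)$ with a new active parameter $m$. Its base and step cases follow by $\E$-inferences from calls for $\alpha$ and $\beta$. Then replace $m$ by $e$.
\end{itemize}
Let $\tau^1,\dots,\tau^q$ be the tuples obtained from $\tau$ by one of the following changes:
\begin{itemize}
\item for some $i>k$, replace the component $u_i$ by $t_i$;
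\item for some $i\le k$, replace the component $t_i$ by $u_i+s(t_i\monus su_i)$;
\item for some $i\le k$, replace the component $u_i$ by $t_i+s(u_i\monus st_i)$.
\end{itemize}
Each $\tau^j$ is solved without cuts, by a single instance of $\Eq$. Since $\PRA$ proves $S$, it proves that $\tau$ equals one of the $\tau^j$. Let $e_j$ be the sum of the distances $\varepsilon$ between corresponding components of $\tau$ and $\tau^j$. Put $\alpha^q=\tau^q$ and $\alpha^j=D(\tau^j,\alpha^{j+1},e_j)$ for $j<q$. Then $\alpha^1$ is solved and $\PRA$ proves $\tau=\alpha^1$. Hence $\tau$ is solved.

(b) implies (c), since any other uninterpreted symbols can be removed by substituting $0$ and $0\doteq0$.

(c) implies (a). This is a standard reflection argument. Read $\doteq$ as $=$. Let $\mathcal F_0$ be the finite set of function symbols which occur in the schema or are needed to define those that do. Let $T$ consist of $\Eq$ and the universal closures of the defining equations for $\mathcal F_0$.

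For each proof symbol $\delta$, unfolding the calls gives a primitive recursive function which maps numbers $\vec k$ to a proof of the numerical instance $S_\delta(\vec k)$ from $T$, in predicate logic with equality. The self-call is handled by recursion on the active parameter. In any other call, the replacement terms are first evaluated to numerals by the defining equations. One quantifier-free induction for each proof symbol verifies this construction in $\PRA$. Thus $\PRA$ proves that all numerical instances of $S$ are derivable from $T$.

Since $S$ is weak, it is logically equivalent to a formula $\exists\vec y\,B(\vec n,\vec y)$ with $B$ quantifier-free. Cut-elimination for predicate logic, and hence Herbrand's theorem, is provable in $\PRA$ (see \cite[Chapter V]{HP}). So $\PRA$ proves that, for every $\vec k$, a disjunction of closed instances of $B(\vec k,\vec y)$ follows propositionally from closed instances of $T$ and of the equality axioms over $\mathcal F_0$.

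As $\mathcal F_0$ is finite, the evaluation of closed terms and quantifier-free sentences over it is primitive recursive. $\PRA$ proves that all these instances of axioms evaluate to true, and that propositional consequence preserves truth. So one disjunct is true, and the values of its terms witness $\exists\vec y\,B(\vec k,\vec y)$.
\end{proof}

The implication from (c) to (a) does not use the converse translation in \cite[Lemma 1]{LLM}, which is stated for arbitrary end-sequents. Some restriction on the end-sequent is necessary: $F(0),\forall x(F(x)\to F(sx))\vdash F(n)$ has a proof schema for every $F$, whereas $\PRA$ does not prove all induction axioms.

\begin{corollary}\label{cor.chain}
Let $t,u$ be numeric terms and $P$ an uninterpreted unary predicate symbol. The following are equivalent:
\begin{enumerate}
\item[(a)] $t=u$ is provable in $\PRA$;
\item[(b)] $P(t)\vdash P(u)$ has a chain schema;
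\item[(c)] $P(t)\vdash P(u)$ has a proof schema.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{thm.main} and Lemma~\ref{lem.chain} show that (a) implies (b), and (b) implies (c) by definition. Given (c), remove all other uninterpreted symbols as above, and replace $P(z)$ by $w\doteq z$ for a new passive parameter $w$. Replacing $w$ by $t$ and weakening gives a schema for $\Eq,t\doteq t\vdash t\doteq u$. Now apply Theorem~\ref{thm.atomic}.
\end{proof}

In particular, the sequent of Example~\ref{ex.zero} has a chain schema. So does $P(n+m)\vdash P(m+n)$, and the commutativity of addition needs no congruence axioms.

\section{Conclusion}

The translation of \cite{LLM} replaces induction by recursion in a calculus without arithmetical axioms. We have shown that recursion and the unfolding of definitions also supply these axioms. Proof schemata over the standard axiom set therefore simulate primitive recursive arithmetic with equality on weak sequents. On weak arithmetical sequents, with the hypotheses $\Eq$, they prove exactly the theorems of $\PRA$, and their cuts can be reduced to atomic ones within the formalism.

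Auxiliary function symbols are essential to the simulation with quantifier-free cuts, by Proposition~\ref{prop.plus}. Our chain for $0+n=n$ has exponential length in $n$, and we do not know whether polynomial length can be achieved. We also leave open whether $\mathit{case}$ can be dropped from $\CC$. Finally, Theorem~\ref{thm.cons} covers uninterpreted function symbols but Theorem~\ref{thm.sim} does not, since terms containing such symbols cannot be substituted for parameters. The elimination of equality from schemata with Skolem functions remains to be studied.

\end{document}
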